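# Condensation of Unbalanced CO-Optimal Transport under Entrywise Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced CO-optimal transport (UCOOT) aligns the samples and the features of two tables, and handles outliers by discarding whole rows and columns. We ask how much of a large table it keeps when every entry carries independent noise. For an arbitrary noise law, we bound the optimum and locate the optimal plans through a minimization over a single scalar. This reveals a sharp transition. For the quadratic cost, suppose that $x^2\,\mathbb P(|\text{noise}|>x)\to\theta$, and let $\lambda_1$ be the marginal penalty on the noisy table. If $\theta<\lambda_1$, the plans spread over a positive fraction of the table. If $\theta>\lambda_1$, they condense on a bounded number of samples or of features, whatever the clean data, and we identify the limiting problem. By contrast, the balanced alignment remains asymptotically optimal under any integrable noise. Relaxing the marginal constraints can therefore make an alignment less robust.

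## Introduction

Optimal transport (OT) between incomparable spaces is usually formulated through the Gromov-Wasserstein (GW) distance (Mémoli 2011). For tabular data, CO-optimal transport (COOT) works directly on the entries, with one coupling for the rows and one for the columns (Redko et al. 2020). Tran et al. (2023) replaced its marginal constraints by Kullback-Leibler (KL) penalties. They studied the robustness of the resulting UCOOT when outlying rows and columns are added to a table.

Measurement errors, however, often affect individual entries. UCOOT cannot discard a single entry, because the weight of an entry is the product of a row weight and a column weight. If large errors appear in every row and every column, it must either pay for them or give up most of the table. Its value is at most $\lambda_1+\lambda_2$ in both cases, so a bounded value does not tell us which one occurs. This leads to our question: *under entrywise noise, how many samples and features does UCOOT actually align?*

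**Related work.** Robustness guarantees are available for unbalanced OT (Fatras et al. 2021), for robust and partial GW (Kong et al. 2023; Chhoa et al. 2024), and for conic GW (Oliver, Hartman, and Needham 2025). Gong, Nietert, and Goldfeld (2025) obtain minimax rates for estimating GW from corrupted data. These results concern the value of the problem under perturbations of the measures. We perturb the interaction and study the plans.

In robust statistics, Alqallaf et al. (2009) showed that entrywise contamination defeats estimators designed for outlying rows. The closest mathematical precedent is due to Rebrova and Vershynin (2018). They proved that the norm of an i.i.d. matrix can be brought to its optimal order by zeroing a small submatrix if and only if the entries are centered with finite variance. Here rows and columns are removed at an entropic price, and we determine how many remain. Our proofs borrow the decomposition of test vectors by magnitude from Friedman, Kahn, and Szemerédi (1989), and the change of measure from PAC-Bayesian analysis (Catoni 2007).

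| | Finite variance | $0<\theta<\lambda_1$ | $\lambda_1<\theta\le\infty$ |
|---|---|---|---|
| COOT plans | near-optimal | near-optimal | near-optimal |
| Normalized UCOOT plans | close to near-optimal plans | diffuse | on $O(1)$ rows or columns |

*Table 1: Large tables with $p=2$ and a fixed centered noise $\eta$, where $\theta=\lim x^2\,\mathbb P(|\eta|>x)$. Optimality refers to the clean problem.*

**Contributions.** Our main result, Theorem 1, bounds the optimum and localizes every optimal plan. It holds for all noise laws, table shapes and hyperparameters. It gives the threshold in Table 1, the number of retained rows or columns as a function of $\lambda_1$, and a sharp threshold for scattered outliers. Theorem 2 identifies exact limits, and Proposition 2 treats COOT. We know of no earlier result of this kind for unbalanced transport across spaces.

**Notations.** A *line* of a table is a row or a column. For a probability vector $a\in\mathbb R^n$, let $D(a)=\sum_i a_i\log(na_i)$. For an $n\times d$ table, set
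$$N=\min(n,d)\ge2,\qquad h=\frac{\log(nd)}{N}.$$
Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. We write $x\asymp y$ if $x/y$ stays between two positive constants.

## UCOOT of a noisy table

A sample-feature space $\mathbb X_r=((\mathcal X_r^s,\mu_r^s),(\mathcal X_r^f,\mu_r^f),\xi_r)$ consists here of two probability spaces and a real function on their product. A table is such a space with uniform weights. For $p\ge1$ and $\lambda_1,\lambda_2>0$, Tran et al. (2023) define $\mathrm{UCOOT}(\mathbb X_1,\mathbb X_2)$ as the infimum of
$$\iint|\xi_1-\xi_2|^p\,\mathrm d\pi^s\,\mathrm d\pi^f+\sum_{r=1}^2\lambda_r\,\mathrm{KL}(\pi^s_{\#r}\otimes\pi^f_{\#r}\,|\,\mu_r^s\otimes\mu_r^f)$$
over nonnegative measures $\pi^s$ on $\mathcal X_1^s\times\mathcal X_2^s$ and $\pi^f$ on $\mathcal X_1^f\times\mathcal X_2^f$ of equal mass. The subscript $\#r$ denotes the $r$-th marginal. COOT minimizes the first term over exact couplings. Minimizers exist for compact spaces and continuous interactions.

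**From mass to shape.** An alignment is read from the normalized plans. For probability plans $\gamma^s,\gamma^f$, let
$$G(\gamma^s,\gamma^f)=\iint|\xi_1-\xi_2|^p\,\mathrm d\gamma^s\,\mathrm d\gamma^f+\sum_{r=1}^2\lambda_r\big[\mathrm{KL}(\gamma^s_{\#r}|\mu_r^s)+\mathrm{KL}(\gamma^f_{\#r}|\mu_r^f)\big],$$
and let $J(\mathbb X_1,\mathbb X_2)=\inf G$. We call a minimizer of $G$ an *optimal pair*. The following separation of mass is standard; compare Séjourné, Vialard, and Peyré (2021).

**Proposition 1.** *Let $\Lambda=\lambda_1+\lambda_2$. Then $\mathrm{UCOOT}=\Lambda(1-e^{-J/\Lambda})$, and the UCOOT minimizers are the optimal pairs multiplied by $e^{-J/(2\Lambda)}$.*

**Assumption 1.** The clean source is an $n\times d$ table $A$. The target $\mathbb Y=((\mathcal Y^s,\nu^s),(\mathcal Y^f,\nu^f),\xi_2)$ has compact metric underlying spaces and a continuous interaction; it may be another table. Both $|A_{ij}|$ and $|\xi_2|$ are at most $R$. We observe
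$$\widetilde A_{ij}=A_{ij}+\eta_{ij},$$
where the $\eta_{ij}$ are independent copies of a real random variable $\eta$. The constants $p$ and $R$ are fixed. Everything else may depend on $(n,d)$ unless stated otherwise.

We write $\widetilde J=J(\widetilde A,\mathbb Y)$. For a pair of plans, $a=\gamma^s_{\#1}$ and $b=\gamma^f_{\#1}$ denote the weights given to the rows and the columns of the source.

**Definition 1.** UCOOT is *diffuse* if, for every $\delta>0$, there is $C$ such that w.h.p. every optimal pair satisfies
$$a\{i:a_i\le C/n\}\ge1-\delta,\qquad b\{j:b_j\le C/d\}\ge1-\delta.$$
Given $1\le k_N=o(N)$, UCOOT *condenses at scale $k_N$* if, with the same quantifiers, every optimal pair satisfies
$$a\Big\{i:\frac1{Ck_N}\le a_i\le\frac C{k_N}\Big\}\ge1-\delta,\qquad b\{j:b_j\le C/d\}\ge1-\delta,\qquad n\le CN,$$
or the same statement with rows and columns exchanged.

Under condensation, at most $Ck_N$ lines carry nearly all the mass. When $d=o(n)$, these lines are features.

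## Robustness of COOT and condensation of UCOOT

Under exact marginal constraints, the squared noise adds the same amount to the cost of every plan. It can inflate the value of COOT, but only the cross term affects the alignment.

**Proposition 2** (COOT alignments are robust to entrywise noise). *Let $p=2$ and $\mathbb E|\eta|<\infty$. Let $\mathcal E$ be the largest excess cost, in the clean problem $\mathrm{COOT}(A,\mathbb Y)$, of a minimizer of $\mathrm{COOT}(\widetilde A,\mathbb Y)$. For $1<q\le2$,*
$$\mathbb E\,\mathcal E\le24R\,(\mathbb E|\eta|^q)^{1/q}\,h^{1-1/q}.$$
*Moreover, $\mathbb E\,\mathcal E\to0$ as $h\to0$ for every fixed integrable noise law.*

Once the marginals are free, the optimizer can lower its cost by avoiding large entries. Intuitively, restricting the shorter side to $k$ lines costs $\lambda_1\log(N/k)$. An entry then contributes about $|\eta|^p/k$ to the cost of the line that crosses it, and that line can be dropped at a price of order $\lambda_1$. The cost of the entry is thus capped near $\lambda_1k$. Accordingly, we define
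$$X^\pm=\frac{(|\eta|\pm2R)_+^p}{\lambda_1},\qquad V_\pm(k)=\log\frac Nk+\mathbb E\min(X^\pm,k),\qquad V_\pm^*=\min_{0<k\le N}V_\pm(k).$$

The optimizer could also select lines after seeing the noise, use weights of many magnitudes, and shrink both sides at once. Our main result shows that these options gain only a constant.

**Theorem 1** (The scale of UCOOT). *Under Assumption 1, let $K$ be a median of $X^+$. The following holds outside an event whose probability tends to zero at a rate depending only on $N$.*

1. *The optimum satisfies*
$$V_-^*-20\ \le\ \widetilde J/\lambda_1\ \le\ V_+^*+K+9.$$
2. *Let $B\ge V_+^*-V_-^*+K$ and $\delta\in(0,1)$. There is $C=C(B,\delta)$ such that every optimal pair gives $a\otimes b$-mass at least $1-\delta$ to the entries $(i,j)$ with the following property. For some $k\in(0,N]$ with $V_-(k)\le V_-^*+C$,*
$$\frac1{Ck}\le\max\Big(a_i,\frac1n\Big)\le\frac1k,\qquad b_j\le\frac Cd,\qquad n\le CN,\tag{1}$$
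*or the same holds with rows and columns exchanged.*

**Remark 1.** By the mean value theorem,
$$0\le V_+-V_-\le4Rp\,\mathbb E(|\eta|+2R)^{p-1}/\lambda_1.\tag{2}$$
For $p=2$, fixed $\lambda_1$ and bounded $\mathbb E|\eta|$, Theorem 1 therefore determines $\widetilde J$ up to an additive constant. The parameter $\lambda_2$ plays no role, and the clean data enter only through $R$.

**Corollary 1** (Condensation threshold). *Fix $\lambda_1$ and the noise law, and suppose that $x^p\,\mathbb P(|\eta|>x)\to\theta\in[0,\infty]$. Then*
$$\widetilde J/\log N\to\min(\theta,\lambda_1)\quad\text{in probability}.$$
*If $\theta<\lambda_1$, UCOOT is diffuse. If $\theta>\lambda_1$, it condenses at scale $1$, and $\widetilde J=\lambda_1\log N+O(1)$ w.h.p.*

To describe the condensed limit exactly, we need the clean tables to converge.

**Assumption 2.** The target is fixed, and $A_{ij}=\xi_1(z_i,w_j)$ for a fixed continuous function $\xi_1$ on a product $\mathcal X^s\times\mathcal X^f$ of compact metric spaces. The empirical measures of the deterministic points $(z_i)$ and $(w_j)$ converge weakly to fully supported measures $\mu^s$ and $\mu^f$.

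For $\mathbf z\in(\mathcal X^s)^k$, let $\mathbb X_{\mathbf z}$ be the noisy table with rows $\mathbf z$ and infinitely many columns. Formally, it has $k$ equally weighted samples, feature space $\mathcal X^f\times\mathbb R^k$ with measure $\mu^f\otimes\mathrm{Law}(\eta)^{\otimes k}$, and interaction $(l,(w,e))\mapsto\xi_1(\mathbf z_l,w)+e_l$. Set
$$Q^s=\inf_{k\ge1}\ \inf_{\mathbf z\in(\mathcal X^s)^k}\big[J(\mathbb X_{\mathbf z},\mathbb Y)-\lambda_1\log k\big],$$
and define $Q^f$ by exchanging samples and features.

**Theorem 2** (Limiting problems). *Fix $\lambda_1,\lambda_2$ and the noise law, and let $h\to0$. The following limits hold in probability.*

1. *Suppose that $\mathbb E|\eta|^p<\infty$. Let $\overline G$ be the functional $G$ with the averaged cost $\mathbb E|A_{ij}+\eta-\xi_2|^p$. Then $\widetilde J-\inf\overline G\to0$, and every optimal pair is within $o(1)$ in total variation of an $o(1)$-minimizer of $\overline G$.*
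2. *Suppose that $x^p\,\mathbb P(|\eta|>x)\to\theta\in(\lambda_1,\infty]$ and that Assumption 2 holds. Then $Q^s$ and $Q^f$ are finite, and*
$$\widetilde J-\min\big(\lambda_1\log n+Q^s,\ \lambda_1\log d+Q^f\big)\to0.$$

For $p=2$ and centered noise, $\overline G$ is the clean objective plus $\operatorname{Var}\eta$. In the condensed regime, UCOOT instead selects a few exemplar lines and uses them to summarize the target.

## Examples

**Student noise.** Let $p=2$, and let $\eta$ be $\sigma$ times a Student variable with two degrees of freedom. Then $\theta=\sigma^2$, so UCOOT is diffuse for $\sigma^2<\lambda_1$ and condenses for $\sigma^2>\lambda_1$. With strictly between one and two degrees of freedom, it condenses for every $\sigma>0$ and every fixed $\lambda_1$, even when the target is $A$ itself. In all these cases, the excess cost of COOT vanishes as $h\to0$.

**Choice of the hyperparameter.** Under heavy tails, avoiding condensation requires a penalty that grows polynomially with the table.

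**Corollary 2.** *Fix a noise law with $\mathbb P(|\eta|>x)\asymp x^{-\alpha}$ as $x\to\infty$, where $0<\alpha<p$. Let $\lambda_1\ge1$ depend on $N$, and put*
$$k_N=\min\big(N,\ \lambda_1^{\alpha/(p-\alpha)}\big).$$
*Then $\widetilde J/\lambda_1=\log(N/k_N)+O(1)$ w.h.p. UCOOT is diffuse if $k_N\asymp N$, and condenses at scale $k_N$ if $k_N=o(N)$.*

**Scattered outliers.** Tran et al. (2023, Figure 1) test robustness by filling one row with a large value $\tau$. Scattering such outliers across the table gives a different outcome.

**Corollary 3.** *Fix $\lambda_1$. Let $\eta=\tau>0$ with probability $\varepsilon\le1/2$ and $\eta=0$ otherwise, with $\varepsilon N\to\infty$.*

1. *If $\varepsilon(\tau-2R)_+^p-\lambda_1\log(\varepsilon N)\to+\infty$, UCOOT condenses at scale $1/\varepsilon$.*
2. *If $\varepsilon\tau^p-\lambda_1\log(\varepsilon N)\to-\infty$ and $\varepsilon\tau^{p-1}=O(1)$, it is diffuse.*

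For square tables, $p=2$ and fixed $\varepsilon$, outliers of size $C\sqrt{\log N}$ thus force condensation on a bounded number of lines. By Proposition 2, COOT tolerates outliers of any size $o(\sqrt{N/\log N})$.

## Discussion and conclusion

Under entrywise noise, the part of a table that UCOOT aligns is set by the truncated moments of the noise. The freedom to remove outlying rows can lead it to abandon almost every row, in regimes where COOT still finds a nearly optimal alignment. This suggests inspecting the entropy of the learned marginals, and clipping the entries or the loss when heavy tails are expected.

Our results concern global minimizers without entropic regularization, and do not describe the local minima reached by block-coordinate descent. We have not identified the exact limit when the plans are diffuse but the $p$-th moment is infinite. Unbalanced GW also needs a separate analysis, since its two plans must coincide.

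# Appendix

## Additional concepts and notations

Let $(X_{ij})$ be an $n\times d$ array of independent copies of a finite random variable $X\ge0$. For probability vectors $a,b$, define
$$F(a,b)=\sum_{i,j}a_ib_jX_{ij}+D(a)+D(b).$$
We also set
$$g(k)=\mathbb E\min(X,k),\quad V(k)=\log\frac Nk+g(k),\quad V^*=\min_{(0,N]}V,\quad \chi(t)=-\frac1t\log\mathbb Ee^{-tX}.$$
A subscript $\pm$ refers to the array $X^\pm_{ij}=(|\eta_{ij}|\pm2R)_+^p/\lambda_1$.

The *levels* of $a$ and $b$ are the integers $u_i=\lceil\log\max(1,na_i)\rceil$ and $v_j=\lceil\log\max(1,db_j)\rceil$. Since $x\log x\ge-1/e$,
$$D(a)\ge\sum_ia_iu_i-1-1/e,\tag{3}$$
and likewise for $b$.

Let $\sigma_n(u)=(1+u)ne^{-u}$, which is nonincreasing for $u\ge0$. Let $s(u,v)$ be the smallest element of $2^{\mathbb Z}$ that is at least $\max(\sigma_n(u),\sigma_d(v))$, and put
$$t(u,v)=\frac{s(u,v)\,e^{u+v}}{nd},\qquad \bar t(u,v)=\max\Big(\frac{(1+v)e^u}n,\ \frac{(1+u)e^v}d\Big).$$
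Then $1/N\le\bar t\le t\le2\bar t$. Finally, define $\Delta(u,v)=u+v-\log(N\bar t(u,v))$, so that
$$\Delta(u,v)=\min\Big(v-\log(1+v)+\log\frac nN,\ \ u-\log(1+u)+\log\frac dN\Big)\ge0.\tag{4}$$

## Proofs related to the scale of UCOOT

**Proof of Proposition 1.** For plans $(\sqrt m\,\gamma^s,\sqrt m\,\gamma^f)$, the UCOOT objective equals $mG+\Lambda(m\log m-m+1)$. Its unique minimum over $m\ge0$ is at $m=e^{-G/\Lambda}$. The minimal value is $\Lambda(1-e^{-G/\Lambda})$, which is strictly increasing in $G$. ∎

### A lower bound for all weights

**Lemma 1.** *With probability tending to one, uniformly in the law of $X$, the following holds for all probability vectors $a,b$. Draw $(i,j)\sim a\otimes b$ and an independent standard exponential variable $\zeta$, and let $k=\min(\zeta,1)/t(u_i,v_j)\in(0,N]$. Then*
$$F(a,b)\ge\mathbb E_{i,j,\zeta}\big[V(k)+\Delta(u_i,v_j)\big]-20.$$

*Proof.* We first prove a deviation bound for discrete weights. We then transfer it to arbitrary weights by unbiased rounding, and finally add the entropies.

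**Discrete weights.** Fix $s\in2^{\mathbb Z}$. An *$s$-configuration* $\omega$ consists of a set $I$ of rows with integer labels $u_i\ge0$ such that $\sigma_n(u_i)\le s$, and a set $I'$ of columns with integer labels $v_j\ge0$ such that $\sigma_d(v_j)\le s$. Let $|\omega|=2\sum_Iu_i+2\sum_{I'}v_j$. Then
$$\sum_\omega e^{-|\omega|}=\Big(1+\sum_{u:\,\sigma_n(u)\le s}e^{-2u}\Big)^n\Big(1+\sum_{v:\,\sigma_d(v)\le s}e^{-2v}\Big)^d\le e^{Z_s},$$
where
$$Z_s=\sum_{u:\,\sigma_n(u)\le s}\sigma_n(u)e^{-u}+\sum_{v:\,\sigma_d(v)\le s}\sigma_d(v)e^{-v}.$$
Write $s_{ij}=s(u_i,v_j)$ and $t_{ij}=t(u_i,v_j)$, and let
$$W(\omega)=\sum_{(i,j)\in I\times I':\ s_{ij}=s}t_{ij}\big(\chi(t_{ij})-X_{ij}\big).$$
By independence, $\mathbb Ee^{W(\omega)}=1$. Apply Markov's inequality to $\sum_\omega e^{W(\omega)-|\omega|}$. With probability at least $1-e^{-\sqrt s}$, we obtain
$$W(\omega)\le|\omega|+Z_s+\sqrt s\quad\text{for every $s$-configuration }\omega.\tag{5}$$
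Hence, w.h.p., (5) holds simultaneously for all powers of two $s\ge s_0:=(1+\log N)/e$. We work on this event.

**Rounding.** Take any $a,b$, and label the lines by their levels. Since $u_i\le\lceil\log n\rceil$, we have $s_{ij}\ge\sigma_n(u_i)\ge s_0$ for every entry.

For a given $s$, form a random $s$-configuration. Keep each row with $\sigma_n(u_i)\le s$ with probability $na_ie^{-u_i}\le1$. Keep each column with $\sigma_d(v_j)\le s$ with probability $db_je^{-v_j}\le1$. All choices are independent. Averaging (5) over them and dividing by $s$ gives
$$\sum_{s_{ij}=s}a_ib_j\big(\chi(t_{ij})-X_{ij}\big)\le2\sum_{\sigma_n(u_i)\le s}a_i\frac{\sigma_n(u_i)}s+2\sum_{\sigma_d(v_j)\le s}b_j\frac{\sigma_d(v_j)}s+\frac{Z_s}s+\frac1{\sqrt s}.$$
For any $\sigma>0$, the sum of $\sigma/s$ over powers of two $s\ge\sigma$ is at most $2$. Summing over $s\ge s_0$ therefore gives, for large $N$,
$$\sum_{i,j}a_ib_j\big(\chi(t_{ij})-X_{ij}\big)\le8+\frac4{1-1/e}+O(s_0^{-1/2})\le15.\tag{6}$$

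**Adding the entropies.** Using $-\log x\ge1-x$,
$$\chi(t)\ge\frac{1-\mathbb Ee^{-tX}}t=\mathbb E_\zeta\,g(\zeta/t)\ge\mathbb E_\zeta\,g\big(\min(\zeta,1)/t\big).$$
Now $g(k)=V(k)-\log(N/k)$, $\mathbb E\log\min(\zeta,1)\ge-1$, and $t\le2\bar t$. Thus
$$\chi(t_{ij})+u_i+v_j\ge\mathbb E_\zeta V(k)+\Delta(u_i,v_j)-1-\log2.$$
Combine this with (3) and (6). The total loss is $15+1+\log2+2(1+1/e)<20$. ∎

### A matching upper bound

**Lemma 2.** *If $\mathbb P(X\le K)\ge1/2$, then $\min F\le V^*+K+9$ w.h.p., uniformly in the law of $X$.*

*Proof.* By symmetry, assume that $n=N$. Since $g$ is $1$-Lipschitz, $V$ is nonincreasing on $(0,1]$, so it has a minimizer $\kappa\in[1,N]$.

Suppose that $\kappa<2$. Let $a$ be concentrated on the first row, and let $b$ be uniform on $\{j:X_{1j}\le K\}$. This set has at least $d/7$ elements w.h.p. Then $F\le K+\log N+\log7\le V^*+K+\log14$.

Suppose now that $\kappa\ge2$. Minimality gives $g(\kappa)-g(y)\le\log(\kappa/y)$ for $0<y\le\kappa$. Letting $y\uparrow\kappa$ shows that $\mathbb P(X\ge\kappa)\le1/\kappa$. Integrating shows that
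$$\mathbb E\big[\min(X,\kappa)^2\big]=2\int_0^\kappa\big(g(\kappa)-g(y)\big)\,\mathrm dy\le2\kappa.$$
Let $m=\lfloor\kappa\rfloor\ge2\kappa/3$. Call column $j$ *good* if $X_{ij}<\kappa$ for all $i\le m$, and $\frac1m\sum_{i\le m}\min(X_{ij},\kappa)\le g(\kappa)+6$. By Chebyshev's inequality, a column is good with probability at least
$$(1-1/\kappa)^\kappa-\frac{2\kappa}{36m}\ge\frac14-\frac1{12}=\frac16.$$
Columns are independent, so at least $d/7$ of them are good w.h.p. Take $a$ uniform on the first $m$ rows and $b$ uniform on the good columns. Then $F\le g(\kappa)+6+\log(N/m)+\log7\le V^*+9$. ∎

**Proof of Theorem 1.** We have $\lambda_1X^-_{ij}\le|\widetilde A_{ij}-\xi_2|^p\le\lambda_1X^+_{ij}$. The target penalties are nonnegative, and they vanish for the plans $a\otimes\nu^s$ and $b\otimes\nu^f$. Hence
$$G(\gamma^s,\gamma^f)\ge\lambda_1F_-(a,b),\qquad G(a\otimes\nu^s,b\otimes\nu^f)\le\lambda_1F_+(a,b).$$
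Lemmas 1 and 2 give part 1. They also show that every optimal pair satisfies
$$\mathbb E_{i,j,\zeta}\big[V_-(k)-V_-^*+\Delta(u_i,v_j)\big]\le B+29.$$
Both $V_-(k)-V_-^*$ and $\Delta$ are nonnegative. With probability at least $1-\delta$, their sum is at most $2(B+29)/\delta$ and $\zeta\ge\delta/2$. The entries that admit such a $\zeta$ therefore have mass at least $1-\delta$.

Take such an entry, and suppose that $\bar t=(1+v_j)e^{u_i}/n$; the other case is symmetric. Then $\Delta$ equals the first expression in (4). It follows that $n/N$ and $v_j$, and hence $db_j$, are bounded in terms of $B$ and $\delta$. Finally,
$$\bar t\le\frac1k\le\frac{4\bar t}\delta,\qquad \max\Big(a_i,\frac1n\Big)\le\frac{e^{u_i}}n\le e\max\Big(a_i,\frac1n\Big),$$
which proves (1). ∎

### Proofs of the corollaries

**Claim 1.** *Suppose that $V_+^*-V_-^*+K=O(1)$. Suppose also that, for each fixed $C$, the inequality $V_-(k)\le V_-^*+C$ forces $k\asymp k_N$. Then UCOOT is diffuse if $k_N\asymp N$, and condenses at scale $k_N$ if $k_N=o(N)$.*

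*Proof.* If $k_N\asymp N$, either alternative in (1) gives $a_i=O(1/n)$ and $b_j=O(1/d)$.

If $k_N=o(N)$, the maximum in (1) equals $a_i$ for large $N$. Take $\delta<1/2$ and $C$ large enough. Let $S$ be the set of rows with weight in $[1/(Ck_N),C/k_N]$, and $L$ the set of rows with weight at most $C/n$. These sets are disjoint for large $N$. Define $S'$ and $L'$ similarly for columns.

The two alternatives place an entry in $S\times L'$ or in $L\times S'$, so these rectangles have total mass at least $1-\delta$. The product of their masses equals the product of the masses of $S\times S'$ and $L\times L'$, which is at most $\delta^2/4$. One of the two rectangles therefore has mass at most $\delta/2$, and the other has mass at least $1-3\delta/2$. The alternative corresponding to the latter holds for some entry, which also gives the condition on the dimensions. ∎

**Proof of Corollary 1.** The median $K$ is fixed, and $y\,\mathbb P(X^\pm>y)\to\theta/\lambda_1$. Moreover,
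$$V_\pm(k)=\log N+g_\pm(1)+\int_1^k\big(y\,\mathbb P(X^\pm>y)-1\big)\frac{\mathrm dy}y.$$
Thus $V^*_\pm/\log N\to\min(\theta/\lambda_1,1)$, and Theorem 1 gives the limit of $\widetilde J/\log N$.

If $\theta<\lambda_1$, then $\mathbb E|\eta|^{p-1}<\infty$, so (2) bounds $V_+^*-V_-^*$. The integral formula gives $V_-(k)-V_-(N)\ge c\log(N/k)-C$ for some constants $c,C>0$. Claim 1 applies with $k_N=N$.

If $\theta>\lambda_1$, the continuous function $V_-(k)-\log N=g_-(k)-\log k$ does not depend on $N$, and tends to infinity at both $0$ and $\infty$. Also, $V_+^*\le V_+(1)\le\log N+1$. Hence $V^*_\pm=\log N+O(1)$, and Claim 1 applies with $k_N=1$. ∎

**Proof of Corollary 2.** Put $\beta=1-\alpha/p$ and $k_0=\lambda_1^{\alpha/(p-\alpha)}$. Uniformly in $k\ge1$ and $\lambda_1\ge1$,
$$g_\pm(k)=\frac1{\lambda_1}\int_0^{\lambda_1k}\mathbb P\big((|\eta|\pm2R)_+^p>y\big)\,\mathrm dy\asymp(k/k_0)^\beta.$$
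Consider $V_\pm(k)-\log(N/k_N)=\log(k_N/k)+g_\pm(k)$. It is $O(1)$ at $k=k_N$, and at least $\log(k_N/k)$ for $k\le k_N$. The case $k>k_N$ occurs only if $k_N=k_0$, and the expression is then at least $c(k/k_N)^\beta-\log(k/k_N)$. Thus $V^*_\pm=\log(N/k_N)+O(1)$, and near-minimizers satisfy $k\asymp k_N$. Since $K=O(1)$, Theorem 1 and Claim 1 apply. ∎

**Proof of Corollary 3.** We may take $K=(2R)^p/\lambda_1$. With $\rho=\varepsilon(\tau-2R)_+^p/\lambda_1$,
$$V_-(k)=\min\Big(\log(\varepsilon N)+\varepsilon k-\log(\varepsilon k),\ \ \rho+\log\frac Nk\Big).$$
In case 1, $V_-^*=\log(\varepsilon N)+1$ for large $N$, near-minimizers satisfy $\varepsilon k\asymp1$, and $V_+(1/\varepsilon)\le V_-^*+K$. In case 2, $V_-^*=\rho$ for large $N$, near-minimizers satisfy $k\asymp N$, and (2) bounds $V_+^*-V_-^*$. Claim 1 applies in both cases. ∎

## Proofs related to COOT and the limiting problems

### Averaging the noise

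For $L\ge1$, let $\mathcal P_L$ be the set of pairs of probability plans with all $na_i\le L$, all $db_j\le L$, and both target KL divergences at most $L$.

**Lemma 3.** *Let $f_{ij}(e,x,y)$ be measurable functions on $\mathbb R\times\mathcal Y^s\times\mathcal Y^f$, with $|f_{ij}(e,x,y)|\le\phi(e)$ and $\mathbb E\phi(\eta)<\infty$. Put $\bar f_{ij}(x,y)=f_{ij}(\eta_{ij},x,y)-\mathbb Ef_{ij}(\eta,x,y)$. For every $T>0$,*
$$\mathbb E\sup_{\mathcal P_L}\Big|\iint\bar f\,\mathrm d\gamma^s\,\mathrm d\gamma^f\Big|\le L^2\Big(4Th+2\,\mathbb E\min\big(\phi(\eta)^2/T,\ \phi(\eta)\big)\Big).$$

*Proof.* Split $f$ according to whether $\phi>T$. Since $a_ib_j\le L^2/(nd)$, the part with $\phi>T$ contributes at most $2L^2\,\mathbb E[\phi\mathbf 1_{\phi>T}]$. From now on, replace $f$ by $f\mathbf 1_{\phi\le T}$.

Attach a bit $\beta_i$ and a point $x_i\in\mathcal Y^s$ to each row, and a bit $\beta_j'$ and a point $y_j\in\mathcal Y^f$ to each column. Let
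$$S=\sum_{i,j}\beta_i\beta_j'\,\bar f_{ij}(x_i,y_j).$$
Under a reference law $P$, all these variables are independent, the bits are fair, and the points have laws $\nu^s$ and $\nu^f$. Under a law $P_\gamma$, different lines are independent and $\beta_i=1$ with probability $na_i/L$. The point $x_i$ has law $\gamma^s(\cdot\,|\,i)$ if $\beta_i=1$, and law $\nu^s$ otherwise. Columns are treated in the same way. Then
$$\mathbb E_{P_\gamma}S=\frac{nd}{L^2}\iint\bar f\,\mathrm d\gamma^s\,\mathrm d\gamma^f.$$
The chain rule gives $\sum_ia_i\mathrm{KL}(\gamma^s(\cdot\,|\,i)\,|\,\nu^s)\le\log n+L$, and likewise for columns. Hence
$$\mathrm{KL}(P_\gamma|P)\le n(1+\log2n)+d(1+\log2d)\le4ndh-\log2.$$
By the variational formula for KL, simultaneously for all pairs in $\mathcal P_L$,
$$|\mathbb E_{P_\gamma}S|/T\le4ndh+\log\mathbb E_P\cosh(S/T).$$
Use independence of the noise and $e^x\le1+x+x^2$ for $|x|\le1$. For fixed bits and points, the expectation of $\cosh(S/T)$ over the noise is at most $\exp(nd\,\mathbb E[\phi^2\mathbf 1_{\phi\le T}]/T^2)$. Jensen's inequality finishes the proof. ∎

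**Proof of Proposition 2.** Exact couplings belong to $\mathcal P_1$. On them, the noisy cost equals the clean cost plus a term independent of the plans, minus
$$2\iint(\eta_{ij}-\mathbb E\eta)\,\xi_2\,\mathrm d\gamma^s\,\mathrm d\gamma^f.$$
Thus $\mathcal E$ is at most four times the supremum in Lemma 3, with $f_{ij}=e\,\xi_2(x,y)$ and $\phi(e)=R|e|$. For the first assertion, use $\min(\phi^2/T,\phi)\le\phi^qT^{1-q}$ and $T=R(\mathbb E|\eta|^q)^{1/q}h^{-1/q}$. For the second, use $T=h^{-1/2}$ and dominated convergence. ∎

### Passing to the limit

Let $H$ denote the binary entropy. The next lemma holds for any nonnegative cost, and for either plan.

**Lemma 4.** *Suppose that $\gamma^s(U)\ge1-\delta$ with $\delta\le1/2$, and let $\gamma^s_U$ be $\gamma^s$ conditioned on $U$. Then*
$$G(\gamma^s_U,\gamma^f)-J\le2\big[G(\gamma^s,\gamma^f)-J+\Lambda H(\delta)\big].$$

*Proof.* We may assume that $\gamma^s(U)=1-\delta<1$. For probability measures,
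$$\mathrm{KL}((1-\delta)\rho+\delta\rho'\,|\,\mu)\ge(1-\delta)\mathrm{KL}(\rho|\mu)+\delta\,\mathrm{KL}(\rho'|\mu)-H(\delta).\tag{7}$$
The transport cost is linear in $\gamma^s$, and $G(\gamma^s_{U^c},\gamma^f)\ge J$. Hence $G(\gamma^s,\gamma^f)\ge(1-\delta)G(\gamma^s_U,\gamma^f)+\delta J-\Lambda H(\delta)$. Rearranging gives the result. ∎

**Proof of Theorem 2, part 1.** Product couplings and the law of large numbers show that $\inf\overline G$ is bounded, and that $\widetilde J$ is bounded w.h.p. In either problem, all four divergences of an optimal pair are therefore at most a constant $C$.

The rows with $na_i>L/2$ have mass at most $\delta_L=(C+1)/\log(L/2)$, and likewise for columns. Condition both plans on the remaining lines. For large $L$, the resulting pair lies in $\mathcal P_L$, where (7) controls the target divergences. Each plan moves by at most $\delta_L$ in total variation. By two applications of Lemma 4, the pair is $6\Lambda H(\delta_L)$-optimal for its own problem.

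Apply Lemma 3 with $f_{ij}=|A_{ij}+e-\xi_2|^p$, $\phi(e)=(|e|+2R)^p$ and $T=h^{-1/2}$. It gives $\sup_{\mathcal P_L}|G-\overline G|\to0$ in probability. Let $N\to\infty$, and then $L\to\infty$. ∎

**Proof of Theorem 2, part 2.** Fix $k$. For an ordered set $S$ of $k$ rows, let $\widetilde A_S$ be the corresponding subtable and let $z_S=(z_i)_{i\in S}$. Let $m_S$ be the empirical measure of the columns $(w_j,(\eta_{ij})_{i\in S})$, and put $m=\mu^f\otimes\mathrm{Law}(\eta)^{\otimes k}$.

**Continuity for $k$ rows.** We first show that, along any deterministic sequence,
$$z_S\to\mathbf z\ \text{ and }\ m_S\rightharpoonup m\quad\Longrightarrow\quad J(\widetilde A_S,\mathbb Y)\to J(\mathbb X_{\mathbf z},\mathbb Y).\tag{8}$$
The right-hand side is finite, as one sees by restricting the noise coordinates to a bounded set.

For the lower limit, take optimal pairs along a subsequence with bounded values. Push the feature plans forward to $(\mathcal X^f\times\mathbb R^k)\times\mathcal Y^f$, which does not increase the divergences. These plans are tight, because $(m_S)$ is tight and
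$$\rho(U)\log\frac1{m_S(U)}\le\mathrm{KL}(\rho|m_S)+\log2$$
for every probability measure $\rho$. Extract weak limits of both plans. The cost is nonnegative and jointly continuous, and KL is jointly lower semicontinuous. This gives the lower limit.

For the upper limit, take a nearly optimal pair for $\mathbb X_{\mathbf z}$. By Lemma 4, we may assume that its noise coordinates lie in a compact box with null boundary. Partition the product of $\mathcal X^f$ and this box into finitely many $m$-continuity sets $U$ of small diameter. Replace $\gamma^f$ by
$$\sum_{U:\,m(U)>0}\mathrm{Unif}\{\text{columns lying in }U\}\otimes\gamma^f(U\times\cdot).$$
The target marginal is unchanged. The source divergence converges to the divergence on the partition, which is at most the original one. By uniform continuity, the limiting change in cost vanishes with the diameter. This proves (8).

**Optimizing over the rows.** For a bounded continuous test function, Hoeffding's inequality bounds the probability of a fixed deviation of $m_S$ from its mean by $2e^{-cd}$. There are at most $n^k$ choices of $S$, and $(\log n)/d\le h\to0$. Using a countable convergence-determining family, we get $m_S\rightharpoonup m$ in probability, uniformly in $S$.

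By full support, every $\mathbf z$ is a limit of tuples $z_S$. Compactness and (8) now give
$$\min_{|S|=k}J(\widetilde A_S,\mathbb Y)\to\inf_{\mathbf z}J(\mathbb X_{\mathbf z},\mathbb Y)\quad\text{in probability}.$$
For plans supported on $S$, the objectives for $\widetilde A$ and $\widetilde A_S$ differ by $\lambda_1\log(n/k)$. Let $Q^s_r$ be the infimum defining $Q^s$, restricted to $k\le r$. The minimum of $G$ over pairs supported on at most $r$ rows is then
$$\lambda_1\log n+Q^s_r+o(1),\tag{9}$$
and the analogous statement holds for columns.

**Conclusion.** Apply (9) to a sequence of square tables. By Corollary 1, $Q^s_r$ is bounded below uniformly in $r$, so it decreases to a finite limit $Q^s$. The same holds for $Q^f$.

Now return to the given tables, and fix $\delta\le1/2$. By Corollary 1 and Lemma 4, for every sufficiently large fixed $r$, there is w.h.p. a $2\Lambda H(\delta)$-optimal pair supported on at most $r$ rows or at most $r$ columns. Together with (9), this yields
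$$\Big|\widetilde J-\min\big(\lambda_1\log n+Q^s_r,\ \lambda_1\log d+Q^f_r\big)\Big|\le2\Lambda H(\delta)+o(1).$$
Let $N\to\infty$, then $r\to\infty$, and finally $\delta\to0$. ∎
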